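\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=red, urlcolor=blue]{hyperref}

\newcommand{\DTIME}{\mathsf{DTIME}}
\newcommand{\NTIME}{\mathsf{NTIME}}
\newcommand{\MATIME}{\mathsf{MATIME}}
\newcommand{\VER}{\mathsf{VER}}
\newcommand{\PVER}{\mathsf{PVER}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\polylog}{\operatorname{polylog}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{frontmatter}
\title{Every Solver Has a Faster Probabilistic Verifier}
\author{Claude}
\date{Autonomous unpublished manuscript}

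\begin{abstract}
Can every deterministic computation be checked, with the help of a certificate, in less time than it takes to run? We show that it can once the verifier may toss a few coins. Every accepting \(t\)-step computation of a multi-tape Turing machine has a certificate of length \(O(t/\log^* t)\) that a multi-tape verifier checks in linear time with \(O(\log\log t)\) random bits. Hence
\[
\DTIME(t)\subseteq\MATIME(n+t/\log^* t).
\]
The proof system has one message, uses no cryptographic assumption and no random access, and places no restriction on the space or depth of the computation. It strengthens the speed-ups by alternation of Paul, Pippenger, Szemer\'edi and Trotter and of Gupta. As a consequence, \(\DTIME(n^d)\subsetneq\MATIME(n^d)\) for every integer \(d\ge1\). The main step uses coded caching to let the verifier query a probabilistically checkable proof that is much longer than its certificate.
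\end{abstract}

\begin{keyword}
Computational complexity \sep Certificates \sep Merlin--Arthur proofs \sep Speed-up theorems \sep Coded caching.
\end{keyword}
\end{frontmatter}

\section{Introduction}

Checking is usually thought to be easier than computing. For many particular problems a well-chosen certificate does appear to save work. It is much less clear that this should hold for \emph{every} computation. A machine may run for \(t\) steps, fill \(\Theta(t)\) tape cells, and have no visible structure. Its transcript takes as long to read as the computation takes to repeat, and encoding the transcript only makes it longer.

Kaptein \cite{kaptein} studies the trade-off between certificate length and verification time from below: a verifier that beats the best solver by a factor \(s\) needs \(\Omega(\log s)\) certificate bits. He leaves open which speed-ups can be attained, and what happens for probabilistic verifiers. For deterministic verifiers it is a long-standing question whether any general speed-up exists \cite{salamon}. Even \(\DTIME(n^2)\ne\NTIME(n^2)\) is not known.

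We prove a general speed-up for probabilistic verifiers. Theorem~\ref{thm:main} gives every accepting \(t\)-step computation a certificate of length \(O(t/\log^*t)\) that is checked in linear time. It has three consequences.
\begin{itemize}
\item \textbf{Every solver can be accelerated.} We have \(\DTIME(t\log^*t)\subseteq\MATIME(t)\) for all the usual time bounds \(t(n)\ge n\).
\item \textbf{So can every verifier with short certificates.} A deterministic verifier with \(b\)-bit certificates and time \(t\) can be replaced by a probabilistic one with time \(O(n+b+t/\log^*t)\).
\item \textbf{Verifiers beat solvers at every polynomial time bound.} For each integer \(d\ge1\), some language in \(\MATIME(n^d)\) has no \(O(n^d)\)-time solver. It does not even have an \(O(n^d)\)-time deterministic verifier with certificates of length \(O(n^d/\log^*n)\).
\end{itemize}

The proof has three parts. First, we encode the computation in tables whose rows describe short time intervals, in such a way that a few random columns suffice to check the whole computation. These tables are longer than \(t\). Second, we give short advice from which the verifier can recompute any small set of rows. This alone proves nothing, because an error may lie in a row that is not recomputed. Third, we give a short list of checksums that turns a few \emph{rows} into an entire \emph{column}.

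A two-by-two table shows the idea of the third part. Suppose the rows are \((A_1,A_2)\) and \((B_1,B_2)\), and the certificate contains \(A_2\oplus B_1\). Recomputing the first row reveals the first column, and recomputing the second row reveals the second. A false checksum still defines one fixed table, whichever column the verifier later chooses. The prover is therefore committed to a table that is never sent.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:applications} derives the separations, and Section~\ref{sec:comments} describes what remains open.

\section{Related Work}
\label{sec:related}

General speed-ups of deterministic time are known for several stronger resources. Hopcroft, Paul and Valiant \cite{hpv} simulate time \(t\) in space \(O(t/\log t)\), and Williams \cite{williams25} does so in space \(O(\sqrt{t\log t})\). Dymond and Tompa \cite{dymond} obtain alternating time \(O(t/\log t)\). The closest results to ours use a constant number of quantifiers. Paul, Pippenger, Szemer\'edi and Trotter \cite{ppst} save a factor \(\log^*t\) with a \(\Sigma_4\) machine and deduce \(\DTIME(n)\ne\NTIME(n)\); see also \cite{santhanam}. Gupta \cite{gupta} reduces \(\Sigma_4\) to \(\Sigma_2\). In these simulations the universal player points to the place where the existential player has lied. We save the same factor with that player replaced by coin tosses. Our verifier never rejects a correct certificate, so our theorem implies the \(\Sigma_2\) simulation.

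Fast probabilistic verification is known for restricted computations. There are interactive proofs for bounded depth \cite{gkr} and for bounded space \cite{rrr}. There are Merlin--Arthur proofs \cite{babai} for batch evaluation of low-degree arithmetic circuits \cite{williams16} and, recently, for computations bounded in both time and space \cite{shortproofs}. For unrestricted computations, the usual routes are random access to a proof longer than the computation \cite{bfls}, or soundness only against efficient provers \cite{kilian,micali}. We know of no earlier unconditional one-message proof system that speeds up all multi-tape computations. In the opposite direction, Strassle and Subercaseaux \cite{strassle} simulate every verifier by a solver that beats exhaustive search.

Our ingredients have the following origins. The tables in Section~\ref{sec:tables} use the arithmetization of \cite{bfls}, the test for vanishing on a grid from \cite{bs}, and the low-degree test of \cite{rs}. The advice in Section~\ref{sec:advice} is a variant of the segregator argument of \cite{ppst}. Checksums over many probabilistically checkable proofs appear in \cite{rrr}, where the prover is asked for further information in later rounds. The checksums in Section~\ref{sec:sketch} come from coded caching \cite{man}. Their pattern is essentially that of Yan, Cheng, Tang and Chen \cite{yan}, with the roles of users and packets exchanged. Our contribution is to combine these tools so that the verifier's own partial recomputation takes the place of both interaction and random access.

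\section{Preliminaries}
\label{sec:prelim}

\subsection{Solvers and verifiers}

All machines are multi-tape Turing machines. The input and the certificate are on separate read-only tapes. All heads move at most one cell per step.

\begin{definition}[Verifier classes]
A language \(L\) is in \(\PVER(b,t)\) if there is a probabilistic machine \(V\) with the following properties on inputs \(x\) of length \(n\).
\begin{itemize}
\item \(V(x,w)\) halts in \(O(t(n))\) steps for every certificate \(w\).
\item If \(x\in L\), some \(w\) of length \(O(b(n))\) is accepted with probability \(1\).
\item If \(x\notin L\), every \(w\) is rejected with probability at least \(1/2\).
\end{itemize}
If \(V\) is deterministic, then \(L\in\VER(b,t)\). We write
\[
\DTIME(t)=\VER(0,t),\quad \NTIME(t)=\VER(t,t),\quad \MATIME(t)=\PVER(t,t).
\]
\end{definition}

A \emph{solver} is a deterministic verifier with no certificate.

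\subsection{Additional notation}

Logarithms are binary, and \(\log^*t\) is the number of logarithms needed to bring \(t\) down to at most \(1\). We write \([q]=\{1,\dots,q\}\). A bound \(t(n)\) is \emph{simple} if its binary representation can be computed from \(1^n\) in \(O(n)\) steps. Examples are \(n^d\), \(n^d\log^*n\) and \(2^n\).

\subsection{Standard facts}

Incrementing a binary counter \(N\) times, or decrementing it \(N\) times, costs \(O(N)\) steps plus the order of the counter's length. Radix sort stably sorts items of total length \(N\) by \(K\)-bit keys in \(O(NK)\) steps, where the length includes the keys. We also use three published results.

\begin{fact}[\cite{schwartz}]
\label{fact:sz}
A nonzero polynomial of total degree at most \(D\) vanishes on at most a \(D/p\) fraction of \(\Fp^\kappa\).
\end{fact}

\begin{fact}[Low-degree test \cite{rs}]
\label{fact:rs}
Let \(p\ge100D\) be prime and let \(f:\Fp^\kappa\to\Fp\). Consider the equation
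\begin{equation}
\label{eq:rs}
\sum_{j=0}^{D+1}(-1)^j\binom{D+1}{j}f(\xi+j\zeta)=0 .
\end{equation}
If \(f\) is a polynomial of total degree at most \(D\), then \eqref{eq:rs} holds for all \(\xi,\zeta\in\Fp^\kappa\). If \eqref{eq:rs} fails with probability less than \(1/(2(D+2)^2)\) for uniform \(\xi,\zeta\), then \(f\) agrees with such a polynomial outside a set of density at most \((D+2)^{-2}\).
\end{fact}

\begin{fact}[Nondeterministic time hierarchy \cite{sfm,zak}]
\label{fact:nth}
If \(T_2\) is time-constructible and \(T_1(n+1)=o(T_2(n))\), then \(\NTIME(T_2)\not\subseteq\NTIME(T_1)\).
\end{fact}

\section{The Verifier Speed-Up Theorem}
\label{sec:main}

\begin{theorem}[Verifier Speed-Up Theorem]
\label{thm:main}
For every deterministic machine \(M\) there is a probabilistic machine \(V\) that, on input \(z\) and certificate \(\pi\), runs in time \(O(|z|+|\pi|)\), tosses \(O(\log\log|\pi|)\) coins, and has the following properties.
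\begin{enumerate}
\item If \(M\) accepts \(z\) within \(t\ge2\) steps, then \(V\) accepts some \(\pi\) of length \(O(t/\log^*t)\) with probability \(1\). This certificate can be computed from \(z\) and \(t\) in time \(O(|z|+t\log t)\).
\item If \(M\) does not accept \(z\), then \(V\) rejects every \(\pi\) with probability at least \(1/2\).
\end{enumerate}
\end{theorem}

The proof occupies Sections~\ref{sec:parameters}--\ref{sec:assembly}. Throughout, hidden constants depend only on \(M\), and \(t\) is a power of two larger than a constant \(t_0\) that depends only on \(M\).

\subsection{Parameters and records}
\label{sec:parameters}

Lemma~\ref{lem:tables} will supply an integer constant \(c\ge1\). Put
\[
\kappa=20c,\qquad g=\lfloor(\log^*t)/4\rfloor .
\]
The factor we save is \(g\). Let \(a_0\) be the least power of two that is at least \(g\), and let \(a_{\ell+1}=2^{2^{\kappa^2a_\ell^2}}\). For large \(t\) we have \(\log^*a_{\ell+1}\le\log^*a_\ell+3\). Hence \(\log^*a_g\le3g+\log^*(2g)\le\log^*t-2\), and so \(a_g\le\log t\).

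The certificate will name a \emph{level} \(\ell\in\{0,\dots,g-1\}\). The level determines
\[
a=a_\ell,\qquad \beta=2^{a^2},\qquad B=\beta^\kappa,\qquad r=a_{\ell+1}=2^{B^\kappa}.
\]
These numbers are powers of two, and
\begin{equation}
\label{eq:parameters}
g\le g^a\le\beta\le B\le B^{\kappa+1}\le r\le\log t .
\end{equation}
In particular, \(\beta\) exceeds any given constant once \(t_0\) is large enough. Any \(\polylog t\) amount of work is \(O(t/\beta)\), and hence \(O(t/g)\).

We may assume that \(M\) has \(k\) two-way infinite read-write tapes, that its alphabet is \(\{0,1\}^\gamma\) with blank \(0^\gamma\), and that its states are the bit strings of a fixed length. The input starts at cell \(0\) of the first tape, and all heads start at cell \(0\). Halting states are absorbing, so we can run \(M\) for exactly \(t\) steps.

Divide each tape into \emph{pages} \([jB,(j+1)B)\), and divide time into \emph{blocks} of \(B\) steps. The \emph{window} of a block on a tape consists of the page containing the head at the start of the block and its two neighbours. The head stays in this window throughout the block.

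\begin{definition}[Records]
The \emph{record} of a block consists of the \(3k\) pages of its windows before the block, the same pages after the block, and \(O(\log B)\) \emph{control bits}. The control bits give the states and the head offsets within their pages, before and after the block. They also give, for each head, the change \(-1\), \(0\) or \(1\) in its page number.

A bit string of this form is a \emph{valid} record if its final data result from running \(M\) for \(B\) steps on its initial data.
\end{definition}

In a sequence of \(t/B\) records, the changes in page number determine the positions of all windows. The sequence is \emph{consistent} if:
\begin{enumerate}[label=(C\arabic*)]
\item the first record starts in the initial state with offsets zero, every other record starts with the state and offsets in which its predecessor ends, and the last record ends in the accepting state;
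\item every initial page of a record equals the final copy of that page in the most recent earlier record containing it, or equals the initial tape content if there is no such record.
\end{enumerate}
By induction on the blocks, a consistent sequence of valid records is the sequence of true records of \(M\) on \(z\). Such a sequence therefore exists only if \(M\) accepts \(z\).

\subsection{Checking a computation from a few columns}
\label{sec:tables}

\begin{definition}[Formats and tables]
A \emph{format of scale \(u\)} consists of powers of two \(S\) and \(F\) with
\[
B\le S\le B^{\kappa+1},\qquad u^\kappa\le F\le u^{\kappa+1},
\]
and a procedure that turns any \(S/B\) valid records into a \emph{row} of \(F\) bit strings, called \emph{entries}, in at most \(u^cS\) steps. All entries have the same fixed length.

The \emph{table} of a sequence of \(t/B\) valid records is obtained by applying this procedure to successive groups of \(S/B\) records. It has \(t/S\) rows, \(F\) columns, and at most \(u^ct\) bits.
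\end{definition}

\begin{lemma}[Column test]
\label{lem:tables}
For a suitable constant \(c\) there are two formats, of scales \(\beta\) and \(B\), and a randomized test with the following properties.
\begin{enumerate}[label=(\alph*)]
\item Using \(O(B^3)\) coins, the test non-adaptively selects one column of the first table and at most \(B^c\) columns of the second. Given \(z\) and these columns, listed one after another, it runs in time \(O(|z|+t/\beta)\).
\item If \(M\) accepts \(z\) within \(t\) steps, the test always accepts the two tables of the true records.
\item If \(M\) does not accept \(z\), the test rejects any two arrays of the prescribed shapes with probability at least \(4^{-\kappa}/2\).
\end{enumerate}
The formats and the test are carried out by fixed machines after \(\polylog t\) steps of preprocessing.
\end{lemma}

\begin{proof}
Exponents written \(O(1)\) in this proof do not depend on \(\kappa\). Factors that depend on \(\kappa\) are marked \(O_\kappa\), and are at most \(\beta\) for large \(t\). This allows us to choose \(c\) first and then set \(\kappa=20c\).

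\medskip\noindent\emph{The first format.}
Choose \(G\in\{0,1\}^{8\beta\times\beta}\) such that \(Gy\bmod2\) has weight at least \(2\beta\) for every nonzero \(y\in\{0,1\}^\beta\). A random matrix fails for a given \(y\) with probability at most \(e^{-\beta}\), so \(G\) exists. Exhaustive search finds it in time \(2^{O(\beta^2)}\le r\).

A page consists of \(\gamma\) bit planes, each of which we view as an array \(y\) indexed by \([\beta]^\kappa\). For \(\rho\in[8\beta]^\kappa\), define the integer
\[
\varphi_\rho(y)=\sum_{i\in[\beta]^\kappa}y_i\prod_{\nu=1}^\kappa G_{\rho_\nu,i_\nu}\ \in\{0,\dots,B\}.
\]
The \emph{\(\rho\)-fingerprint} of the page is the list of these \(\gamma\) integers. Modulo \(2\), the map \(y\mapsto(\varphi_\rho(y))_\rho\) is the \(\kappa\)-fold tensor power of a code of relative distance at least \(1/4\). Two different pages therefore have different fingerprints for at least a \(4^{-\kappa}\) fraction of all \(\rho\).

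The \emph{\(\rho\)-summary} of a record consists of its control bits and the \(\rho\)-fingerprints of its pages. It has \(O(\log B)\) coordinates, each a sum of at most \(B\) bits of the record. We write each coordinate with \(\log B+1\) bits.

The first format has \(S=B\) and one column for every \(\rho\), which holds the \(\rho\)-summary. To compute a row, apply \(G\) along each of the \(\kappa\) axes in turn, using radix sort to bring the required axis into contiguous order. This takes \(O_\kappa(\beta^{\kappa+2})\) steps, which is at most \(\beta^cS\) if \(c\ge3\).

\medskip\noindent\emph{The second format.}
Let \(D=2\kappa B\), choose a prime \(p\in[100D,200D]\), and put
\[
H=\{0,\dots,B-1\}\subset\Fp,\qquad U(X)=\prod_{h\in H}(X-h).
\]
Validity of a record is decided by a NAND circuit that can be built in time \(B^{O(1)}\). Extend each record by the values of all gates, obtaining \(\Lambda=B^{O(1)}\) bits. The extensions of valid records are exactly the solutions in \(\Fp^\Lambda\) of a system \(\mathcal E\) of \(B^{O(1)}\) equations: \(v^2=v\) for each bit, \(v=1-v'v''\) for each gate, and \(v=1\) for the output. We write each equation as \(f=0\), where \(f\) has degree at most two and involves at most three variables.

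The second format has \(S=B^{\kappa+1}\). Index the \(B^\kappa\) records of a row by \(H^\kappa\). Let \(Z=(Z_1,\dots,Z_\Lambda)\) be the polynomials of individual degree less than \(B\) that interpolate their extensions. For \(f\in\mathcal E\), the polynomial \(f(Z)\) has individual degree less than \(2B\) and vanishes on \(H^\kappa\). Dividing successively by \(U(\xi_1),\dots,U(\xi_\kappa)\) gives
\begin{equation}
\label{eq:identity}
f(Z(\xi))=\sum_{\nu=1}^\kappa U(\xi_\nu)\,Q_{f,\nu}(\xi).
\end{equation}
There is no remainder, since a remainder would have individual degree less than \(B\) and vanish on \(H^\kappa\). All \(Z_\lambda\) and \(Q_{f,\nu}\) have total degree at most \(D\).

There is one column for each \(\xi\in\Fp^\kappa\), and it holds the values of all these polynomials at \(\xi\). We add zero columns to reach the next power of two. Interpolation, division and evaluation each consist of \(O_\kappa(1)\) linear maps along single axes of an array with at most \(p^\kappa=O_\kappa(B^\kappa)\) elements. The products in \(f(Z)\) are taken pointwise on the evaluations. A row is thus computed in \(O_\kappa(B^{\kappa+O(1)})\) steps, which is at most \(B^cS\) for a suitable \(c\).

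\medskip\noindent\emph{The test.}
In an arbitrary second array, we read each field element modulo \(p\). Every row then defines functions \(\tilde Z_\lambda\) and \(\tilde Q_{f,\nu}\) on \(\Fp^\kappa\). The test accepts if all four checks below pass. Its random choices are independent of one another, and the same choices are used for all rows.
\begin{enumerate}[label=(T\arabic*)]
\item Choose \(2(D+2)^2\) random pairs \((\xi,\zeta)\). For each pair, check \eqref{eq:rs} for every function of every row.
\item Choose a random \(\xi\). Check \eqref{eq:identity} at \(\xi\), using the functions \(\tilde Z\) and \(\tilde Q\), for every \(f\) and every row.
\item Choose a random \(\rho\) and read column \(\rho\) of the first array. It lists a claimed summary for every block. Check that the control bits are well formed and that the summaries satisfy (C1) and (C2), with fingerprints in place of pages.
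\item Choose a random \(\xi\). For each row of the second array and each summary coordinate, interpolate the \(B^\kappa\) claimed values by a polynomial of individual degree less than \(B\). Check that its value at \(\xi\) equals \(\sum_\lambda\tilde Z_\lambda(\xi)\), where \(\lambda\) ranges over the record bits that this coordinate adds up.
\end{enumerate}
True tables of an accepting computation pass all four checks, which proves (b).

\medskip\noindent\emph{Cost.}
The test uses \(O_\kappa(B^2\log B)\) coins and \(O_\kappa(B^3)\) columns of the second array. Check (T1) adds columns, one at a time, to an accumulator. All work on entries of the second array costs \(O_\kappa(B^{O(1)})\) steps per row. For a suitable \(c\), its total is at most \((t/S)B^c\le t/\beta\).

For (T4), compute the \(B^\kappa\) Lagrange weights at \(\xi\) once, in \(\polylog t\) steps. Evaluating all the interpolants then costs \(\polylog B\) steps per block.

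For (T3), keep \(k\) tapes that store one fingerprint per page, and follow the page moves given by the summaries. This also costs \(\polylog B\) steps per block. Blank pages have fingerprint zero. To fingerprint the input, compute the \(B\) coefficients of \(\varphi_\rho\) once. They are all \(0\) or \(1\), so a page is handled by one scan that increments \(\gamma\) counters. This costs \(O(B)\) per page and \(O(|z|+B)\) in total. Since \((t/B)\polylog B=O(t/\beta)\), we obtain (a).

\medskip\noindent\emph{Soundness.}
Suppose \(M\) does not accept \(z\). Fix the two arrays and put \(\eta=(D+2)^{-2}\).

If some function in some row differs from every polynomial of degree at most \(D\) on more than an \(\eta\) fraction of points, then (T1) rejects with probability at least \(1-1/e\), by Fact~\ref{fact:rs}. Otherwise, in each row, fix polynomials \(Z_\lambda,Q_{f,\nu}\) of degree at most \(D\) within distance \(\eta\) of these functions.

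Suppose these polynomials violate an identity \eqref{eq:identity}. The difference of its two sides is nonzero and has degree at most \(2D\), and the identity involves at most \(\kappa+3\) functions. By Fact~\ref{fact:sz}, check (T2) rejects with probability at least \(1-2D/p-(\kappa+3)\eta\ge1/2\).

Otherwise every vector \(Z(\theta)\) with \(\theta\in H^\kappa\) solves \(\mathcal E\). These vectors define a sequence of \(t/B\) valid records, which does not depend on the coins. The sequence is inconsistent, because \(M\) does not accept \(z\). Either (C1) fails, or two particular pages that (C2) requires to be equal are different. Hence, for at least a \(4^{-\kappa}\) fraction of all \(\rho\), the \(\rho\)-summaries of this sequence fail (T3).

Fix such a \(\rho\). If the claimed summaries equal these summaries, then (T3) rejects. If not, some coordinate differs, and it also differs modulo \(p\), since both values lie in \([0,2B)\). In the corresponding row, the interpolant in (T4) and \(\sum_\lambda Z_\lambda\) are distinct polynomials of degree at most \(D\). The sum has at most \(B\) terms, so (T4) rejects with probability at least \(1-D/p-B\eta\ge1/2\). This proves (c).
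\end{proof}

\subsection{Replaying part of a computation}
\label{sec:advice}

Divide the \(t\) steps into \(r\) equal \emph{epochs}, and group consecutive epochs into \(a\) equal \emph{eras}. By \eqref{eq:parameters}, an epoch consists of whole rows in either format.

\begin{lemma}[Partial replay]
\label{lem:advice}
At each level, every input \(z\) and every well-formed advice string \(\alpha\) determine a sequence \(R(z,\alpha)\) of \(t/B\) valid records, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item Given any set \(E\) of epochs, one can check that \(\alpha\) is well formed and list the records of \(R(z,\alpha)\) that belong to \(E\) in time
\[
O\bigl(|z|+|\alpha|+g^a|E|\,t/r\bigr)+\polylog t .
\]
\item For every \(z\) there are a level and a well-formed \(\alpha\) of length \(O(t/g)\) for which \(R(z,\alpha)\) is the sequence of true records. They can be found in time \(O(|z|+t\log t)\).
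\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The advice.}
A header lists, for each epoch \(j\in[r]\), a state and, for each tape \(h\), a head position \(P_{j,h}\in[-t,t]\) and an interval \(J_{j,h}\) of cells. We require that \(P_{1,h}=0\), that \(|J_{j,h}|\le2t/r\), and that \(J_{j,h}\) contains \(P_{j,h}\) and, if \(j<r\), also \(P_{j+1,h}\).

The \emph{owner} of a cell of \(J_{j,h}\) is the largest \(j'<j\) for which \(J_{j',h}\) contains the cell, or \(0\) if there is none. A \emph{segment} of epoch \(j\) is a maximal subinterval of some \(J_{j,h}\) whose cells have the same owner. An epoch is \emph{crowded} if it has more than \(g\) segments. A segment is \emph{patched} if its epoch is crowded or its owner is an epoch of the same era.

After the header, the advice lists one tape symbol for every cell of every patched segment, in order of epochs. Any string of this form is \emph{well formed}. The header has \(O(r\log t)\) bits, so all segments and owners can be computed in time \(\polylog t\).

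\medskip\noindent\emph{The records.}
We define the replay of epoch \(j\) by induction on \(j\). Fill its patched segments from the advice. Fill every other segment from the final content of its owner's replay, or from the initial tapes if the owner is \(0\). Leave the cells outside the intervals \(J_{j,h}\) blank. Run \(M\) for \(t/r\) steps from the listed state and head positions. The records of this run are the records of \(R(z,\alpha)\) in epoch \(j\). The final content of the replay is what the intervals \(J_{j,h}\) then hold.

\medskip\noindent\emph{Proof of (a).}
Call the nonzero owners of an epoch's unpatched segments its \emph{parents}. An epoch has at most \(g\) parents, all in earlier eras. The closure \(C\) of \(E\) under taking parents therefore has size at most \((1+g+\dots+g^{a-1})|E|\le g^a|E|\).

We pass through all epochs in order and replay only those in \(C\). Before epoch \(j\), tape \(h\) is represented by two stacks, holding the cells to the left of \(P_{j,h}\) and the remaining cells. A stack item is a symbol or a \emph{gap}, which is a run of blanks stored by its length in binary. An empty stack stands for infinitely many blanks. Initially only the symbols of \(z\) are stored.

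To process epoch \(j\), pop the cells of each \(J_{j,h}\), splitting the last gap on either side if necessary. If \(j\notin C\), push back two gaps that cover the same cells and meet at the next head position. If \(j\in C\), expand the popped cells on scratch tapes, apply the patches, and perform the replay. Output its records if \(j\in E\), and push the final content back, split at the next head position.

At all times, every cell whose most recent epoch is in \(C\), or which has belonged to no interval yet, has the content prescribed by the definition. Since \(C\) is closed under parents, each replay is correct.

Each symbol pushed is popped at most once. There are \(O(r)\) gaps in total, each costing \(O(\log t)\) steps. A replay, including its records, costs \(O(t/r)\) steps. The patches are read in one pass over \(\alpha\), and consulting the header costs \(\polylog t\) steps in total. This gives (a).

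\medskip\noindent\emph{Proof of (b).}
Divide the true computation into \(a_\ell\) equal time intervals. Let \(N_\ell\) be the sum, over these intervals and over the tapes, of the number of distinct cells scanned in the interval. Then \(0\le N_0\le\dots\le N_g\le kt\). Choose a level \(\ell<g\) with
\[
N_{\ell+1}-N_\ell\le kt/g .
\]
Let \(J_{j,h}\) consist of the cells within distance \(2B\) of a cell scanned on tape \(h\) during epoch \(j\). This interval contains all windows of the epoch on that tape and has at most \(t/r+4B\le2t/r\) cells. List the true states, head positions and contents at the start of each epoch. By induction on the epochs, the replays produce the true records. Two simulations of \(M\), with binary counters for the head positions, suffice to find the level and the advice.

It remains to count the patched cells. For one era and one tape, the number of cells whose owner is in that era, summed over its epochs, is \(\sum_j|J_{j,h}|-|\bigcup_jJ_{j,h}|\). Summing over eras and tapes gives at most
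\[
N_{\ell+1}+4kBr-N_\ell=O(t/g).
\]

To count crowded epochs, label each cell of a tape by the last epoch so far whose interval contains it, and by \(0\) if there is none. Count the adjacent pairs of cells with different labels. This count starts at zero. An epoch with \(d\) segments on the tape removes \(d-1\) such pairs and creates at most two. Hence each tape has at most \(3r\) segments over all epochs, and at most \(3kr/g\) epochs are crowded. Their intervals contain at most \((3kr/g)(2kt/r)=O(t/g)\) cells in total.
\end{proof}

\subsection{Reading columns from a short sketch}
\label{sec:sketch}

The next lemma gives the verifier access to a table that it has no time to read or to compute.

\begin{lemma}[Columns from rows]
\label{lem:sketch}
Fix a format of scale \(u\in\{\beta,B\}\). There is a length, at most \(t/u\), such that every input \(z\), well-formed advice \(\alpha\), and string \(W\) of this length determine an array \(\widetilde X(z,\alpha,W)\) of the format's shape, with the following properties.
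\begin{enumerate}[label=(\alph*)]
\item Any list of at most \(u^c\) columns of \(\widetilde X(z,\alpha,W)\) can be computed deterministically in time \(O(|z|+|\alpha|+t/g)\).
\item For some \(W\), the array \(\widetilde X(z,\alpha,W)\) is the table of \(R(z,\alpha)\). This \(W\) can be computed in time \(O(|z|+|\alpha|+t\log t)\).
\end{enumerate}
\end{lemma}

We call \(W\) a \emph{sketch}.

\begin{proof}
Let \(X\) be the table of \(R(z,\alpha)\). Put
\[
q=u^{2c+1},\qquad m=F/q\ge u^{18c-1},
\]
and identify the columns with the pairs \((i,v)\in[q]\times\mathbb Z_m\). The number \(m^q\) is a power of two, and \(m^q\le u^{(\kappa+1)q}\le2^{u^\kappa}\le r\). We can therefore divide the epochs into \(m^q\) equal consecutive groups, called \emph{shares}, which we index by \(\mathbb Z_m^q\). Let \(X[w;i,v]\) be the part of column \((i,v)\) that lies in share \(w\). These \emph{pieces} all have the same length.

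Let \(e_1,\dots,e_q\) be the unit vectors of \(\mathbb Z_m^q\). The honest sketch consists of the strings
\begin{equation}
\label{eq:sketch}
W[y,s]=\bigoplus_{j=1}^qX[y+se_j;\,j,y_j],\qquad y\in\mathbb Z_m^q,\ s\in\mathbb Z_m .
\end{equation}
The table has \(qm^{q+1}\) pieces and the sketch has \(m^{q+1}\). The length of the sketch is thus at most \(u^ct/q\le t/u\).

Now let \(W\) be any string of this length, divided into pieces in the same way. Given a share \(w\) and a column \((i,v)\), put \(s=w_i-v\) and \(y=w-se_i\), so that \(y_i=v\). Define
\begin{equation}
\label{eq:decode}
\widetilde X[w;i,v]=W[y,s]\oplus\bigoplus_{j\ne i}X[y+se_j;\,j,y_j].
\end{equation}
The term \(j=i\) of \eqref{eq:sketch} is \(X[w;i,v]\). Hence the honest sketch gives \(\widetilde X=X\).

Every share \(y+se_j\) on the right of \eqref{eq:decode} has \(i\)-th coordinate \(v\). Call the shares with this property the \emph{helpers} of column \((i,v)\). They form a \(1/m\) fraction of all shares, and they do not depend on \(w\). The entire column is therefore determined by the sketch and by the rows of its helpers.

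\medskip\noindent\emph{Proof of (a).}
Apply Lemma~\ref{lem:advice}(a) once, to the epochs in the helpers of all requested columns. There are at most \(u^cr/m\) such epochs, and \(g^a\le u\). The cost is
\[
O(|z|+|\alpha|+u^{c+1}t/m)+\polylog t=O(|z|+|\alpha|+t/g),
\]
and the resulting records have total length \(O(u^ct/m)\).

For each requested column \((i,v)\), proceed as follows.
\begin{enumerate}
\item Scan these records and compute the rows of the column's helpers. This costs \(O(u^ct/m)\).
\item Scan the sketch and extract the pieces \(W[y,s]\) with \(y_i=v\). This costs \(O(u^ct/q)\), and the extracted pieces have total length at most \(u^ct/m\).
\item For each \(j\ne i\), every piece \(X[w';j,v']\) of a helper occurs in \eqref{eq:decode} for exactly one \(w\), given by
\[
s=w'_j-v',\qquad y=w'-se_j,\qquad w=y+se_i .
\]
Give its entries the key \((j,w)\). Give the entries of each extracted piece \(W[y,s]\) the key \((i,y+se_i)\). Discard all other entries, and sort stably by key.
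\item Remove the keys. The sorted list consists of \(q\) strings, each ordered by share and, within a share, by row. By \eqref{eq:decode}, their XOR is the requested column.
\end{enumerate}
A key has \(O(q\log F)=O(u^{2c+2})\) bits. Stability preserves the order of rows within a share, so keys need not contain row numbers. Steps 3 and 4 thus cost \(O(u^{4c+4})\) per bit of data, or \(O(u^{5c+4}t/m)\) in total. Keeping track of epochs and pieces adds \(\polylog t\) steps.

Over at most \(u^c\) columns, steps 1--4 cost
\[
O\!\left(\frac{u^{6c+4}\,t}{m}+\frac{u^{2c}\,t}{q}\right)+\polylog t=O(t/u)=O(t/g).
\]

\medskip\noindent\emph{Proof of (b).}
Only the running time remains to be checked. Compute all records and all of \(X\). Each piece occurs in exactly one sum \eqref{eq:sketch}. Sorting by \((j,y,s)\) and taking XORs costs \(O(u^{5c+4}t)\) steps, and \(u^{5c+4}\le B^\kappa\le\log t\).
\end{proof}

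\subsection{The verifier}
\label{sec:assembly}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The verifier first runs \(M\) for \(t_0\) steps and accepts if \(M\) does. Otherwise it expects a certificate consisting of \(\log t\) in unary, a level, an advice string \(\alpha\), a sketch for each of the two formats of Lemma~\ref{lem:tables}, and padding.

It computes \(|\pi|\) in binary and rejects unless \(\log t\le2\log|\pi|\). It then computes the parameters, and rejects unless \(t>t_0\), \(|\pi|\ge t/g\), and all parts are well formed. Next it runs the test of Lemma~\ref{lem:tables} independently \(2\cdot4^\kappa\) times on the two arrays defined by the sketches. It obtains the selected columns from Lemma~\ref{lem:sketch}(a), and accepts if every run accepts.

The number of runs is a constant. The running time is therefore \(O(|z|+|\pi|+t/g)=O(|z|+|\pi|)\). The number of coins is \(O(B^3)\), and \(B^3\le\log r\le\log\log t=O(\log\log|\pi|)\).

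Suppose \(M\) accepts \(z\) within \(t\) steps, but not within \(t_0\) steps. Round \(t\) up to a power of two. Take the level and advice from Lemma~\ref{lem:advice}(b) and the sketches from Lemma~\ref{lem:sketch}(b), and pad to length at least \(t/g\). This certificate has length \(O(t/g)=O(t/\log^*t)\) and is computed in time \(O(|z|+t\log t)\). The two arrays are the tables of the true records, so the verifier always accepts.

Suppose \(M\) does not accept \(z\), and fix a certificate that passes the initial checks. Whether or not its advice and sketches are honest, \eqref{eq:decode} defines two arrays that depend only on \(z\) and \(\pi\). All columns given to the test are columns of these two arrays. By Lemma~\ref{lem:tables}(c), each run rejects with probability at least \(4^{-\kappa}/2\). The verifier thus rejects with probability at least \(1-1/e>1/2\).
\end{proof}

\begin{remark}
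The verifier never checks that the advice or the sketches are correct. It only needs the replay of an epoch to give the same records whichever other epochs are replayed. The large overheads of the tables are harmless because they are paid only on a \(1/m\) fraction of the computation, and \(m\) exceeds all of them.
\end{remark}

\begin{corollary}[Speed-up of verifiers]
\label{cor:verifiers}
If \(b\) and \(t\) are simple bounds with \(n+b(n)=O(t(n))\), then
\[
\VER(b,t)\subseteq\PVER\!\left(b+\frac{t}{\log^*t},\ n+b+\frac{t}{\log^*t}\right).
\]
\end{corollary}

\begin{proof}
Let \(M\) run the given verifier on an encoded pair \(z=(x,w)\). If \(|w|=O(b)\), this takes \(O(t)\) steps. The new certificate consists of \(w\) and the certificate \(\pi\) of Theorem~\ref{thm:main}. The new verifier computes the permitted certificate length, rejects as soon as this length is exceeded, and otherwise runs \(V\) on \(z\) and \(\pi\). If \(x\notin L\), then \(M\) accepts no pair \((x,w)\), which gives soundness.
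\end{proof}

\begin{corollary}[Speed-up of solvers]
\label{cor:solvers}
For every simple bound \(t(n)\ge n\),
\[
\DTIME(t)\subseteq\MATIME(n+t/\log^*t)\quad\text{and}\quad\DTIME(t\log^*t)\subseteq\MATIME(t).
\]
\end{corollary}

\begin{proof}
The first inclusion is Corollary~\ref{cor:verifiers} with \(b=0\). For the second, Theorem~\ref{thm:main} gives certificates of length \(O(t)\) for computations of \(O(t\log^*t)\) steps. The verifier rejects longer certificates and otherwise runs \(V\).
\end{proof}

\section{Applications and further examples}
\label{sec:applications}

\subsection{What certificates can always buy}

\begin{example}[Linear-time verification]
Every language in \(\DTIME(n\log^*n)\) has a linear-time probabilistic verifier, and so does its complement. Salamon and Wehar \cite{salamon} ask whether \(\DTIME(t)\subseteq\NTIME(n)\) for some superlinear time-constructible \(t\). The answer is yes if the verifier may toss \(O(\log\log n)\) coins.
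\end{example}

\begin{example}[Languages with an optimal solver]
Suppose a language has a solver running in time \(O(f)\), where \(f\) is simple and \(f(n)=\omega(n)\), and that every solver for it needs time \(\Omega(f)\). By Corollary~\ref{cor:solvers}, membership and non-membership can both be verified in time \(o(f)\). Thus no such language is as hard to verify probabilistically as it is to solve.
\end{example}

\subsection{Complexity class separations}

The usual way to obtain a separation from a speed-up by alternation is to assume a collapse and remove the quantifiers one at a time. This works only near linear time, because an inner quantifier receives the long outer guess as part of its input. Our simulation is a single Merlin--Arthur computation on the original input, so it yields a separation at every polynomial time bound.

\begin{theorem}[Solvers versus verifiers]
\label{thm:separation}
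For every integer \(d\ge1\),
\[
\MATIME(n^d)\not\subseteq\VER\!\left(\frac{n^d}{\log^*n},\ n^d(\log^*n)^{1/3}\right).
\]
In particular, \(\DTIME(n^d)\subsetneq\MATIME(n^d)\).
\end{theorem}

\begin{proof}
Suppose the inclusion holds. Write \(\lambda=\log^*n\) and \(h=\lceil\lambda^{2/(3d)}\rceil\), so that \((nh)^d=\Theta(n^d\lambda^{2/3})\). By Fact~\ref{fact:nth}, there is a language
\[
L\in\NTIME\bigl((nh)^d\bigr)\setminus\NTIME\bigl(n^d\lambda^{1/3}\bigr).
\]
Pad each input \(x\) of length \(n\ge2\) to \(x10^{n(h-1)}\), which has length \(N=nh+1\). The padded language is in \(\NTIME(N^d)\), and hence in \(\MATIME(N^d)\). By assumption, it has a deterministic verifier with certificates of length \(O(N^d/\log^*N)\) and running time \(O(N^d(\log^*N)^{1/3})\).

Since \(\log^*N=\Theta(\lambda)\), this places \(L\) in \(\VER(n^d,n^d\lambda)\). Corollary~\ref{cor:verifiers} gives \(L\in\MATIME(n^d)\). A second use of the assumption gives \(L\in\NTIME(n^d\lambda^{1/3})\), a contradiction.
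\end{proof}

\begin{remark}
For \(d=1\), the separation from \(\DTIME(n)\) already follows from \cite{ppst}. To our knowledge, the separation for \(d\ge2\) is new, as is the statement about verifiers with short certificates for every \(d\). The latter shows that at least one inclusion in
\[
\VER(n^d/\log^*n,\ n^d)\subseteq\NTIME(n^d)\subseteq\MATIME(n^d)
\]
is strict. Either deterministic verifiers sometimes need certificates almost as long as their running time, or coins make verifiers more powerful.
\end{remark}

\section{Comments}
\label{sec:comments}

The theorem shows that repeating a long computation is never the asymptotically fastest way to check it, provided the checker may err with small probability. The factor saved grows very slowly, and the constants make the construction impractical. The factor \(\log^*t\) comes from the \(g\) rapidly growing levels needed in Lemma~\ref{lem:advice}. The sketches are already much shorter than the advice, so that lemma is the first place to look for an improvement.

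We have not proved the corresponding statement for deterministic verifiers. Trying all coin tosses would replay every epoch and lose the saving. Whether \(\DTIME(t)\subseteq\NTIME(o(t))\) for superlinear \(t\), and whether \(\DTIME(n^2)\ne\NTIME(n^2)\), both remain open. The proof also uses one-dimensional tapes, both to compare pages by their fingerprints and to count segments. We do not know whether the theorem holds for random-access machines.

Finally, Corollary~\ref{cor:verifiers} keeps the original certificate. The sketches compress data that the verifier can partly recompute, and an arbitrary satisfying assignment is not of this kind. The result therefore does not decide whether \textsc{3-SAT} needs certificates of linear length \cite{kaptein,aggarwal}.

\end{document}
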